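\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal L}
\newcommand{\bk}{\bar\kappa}
\makeatletter\renewcommand*\@biblabel[1]{}\makeatother

\begin{document}
\title{\textbf{Equilibrium in an Impulse Game of Stock Pollution\\ with Small Intervention Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} A firm expands its randomly fluctuating output, a government restricts it, and both pay fixed and proportional costs for doing so. Output feeds a stock of pollution, which causes convex damages. Ferrari and Koch (2019) proposed such a two-dimensional nonzero-sum impulse game and left it open. We prove that it has an exact Markov-perfect equilibrium in pure strategies whenever the intervention costs are scaled down by a sufficiently small common factor. We assume a common discount rate, strictly concave profits, bounded marginal damage of the stock, and analyticity and growth conditions on the data. The equilibrium is described by four curves in the output--stock plane. For unbounded marginal damage, as in the quadratic case, we obtain an equilibrium on any prescribed bounded range of initial stocks. As the costs vanish, the equilibrium path converges, uniformly in time, to the optimal path of a planner who weights each agent by the reciprocal of her fixed cost. The impulse sizes and the weighted welfare loss are of the order of the cube root of the costs, with explicit constants.

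\smallskip
\noindent\textbf{JEL classification}: C61; C73; Q52.\qquad
\textbf{MSC2020 classification}: 91A15; 93E20; 35R35; 91B76.

\section{Introduction}

Carbon dioxide and many other pollutants do harm through the stock that has accumulated over time. The classical analysis of such pollutants (Keeler et al.\ (1972)) lets a planner choose emissions directly. In practice, emissions result from the decisions of an industry, which adds capacity, and of a regulator, which occasionally restricts it. Each of these decisions carries a fixed cost.

Ferrari and Koch (2019) describe this conflict as a nonzero-sum stochastic impulse game whose only state variable is output. They give sufficient conditions for four constant thresholds to form an equilibrium, and check them numerically in an example. In their conclusions they propose a two-dimensional version, in which output builds up a pollution stock that the government wishes to reduce.

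In this paper we construct an equilibrium of the two-dimensional game when interventions are cheap. As in the original model, the government's instrument is a restriction of output. We multiply all intervention costs by $\eps^3$ and take $\eps$ small. The agents have the same discount rate. Profits are strictly concave, damages are convex, and the data satisfy the analyticity and growth conditions of Section \ref{sec:setting}. We need no smallness of the volatility, of the speed of the stock, or of the curvature of the damages.

Theorem \ref{thm:main} provides four continuously differentiable curves $b_1<b_2<b_3<b_4$, which are functions of the stock. The firm raises output to $b_3$ when it falls to $b_1$, and the government cuts it to $b_2$ when it reaches $b_4$. From every initial state, each rule is an exact best reply to the other among all impulse policies. The theorem requires the marginal damage of the stock to be bounded. Corollary \ref{cor:unbounded} removes this requirement for initial stocks in any prescribed bounded range.

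We also identify what this equilibrium achieves. Output and stock stay forever within $O(\eps)$ of the path chosen by a planner who maximizes profits divided by $K_1$ minus damages divided by $K_2$, where $\eps^3K_i$ is the fixed cost of agent $i$. With equal fixed costs, the conflict therefore delivers the utilitarian optimum in the limit, without taxes, transfers or commitment. As a by-product, we obtain an explanation for a numerical observation of Ferrari and Koch, that a higher fixed cost for the firm makes the impulses of both agents smaller. In their power specification, and for small costs, our equilibria have this property when the damage exponent is below three, and the opposite one when it is above three.

The closest mathematical work is A\"id et al.\ (2020). It contains a verification theorem in any dimension, and an explicit one-dimensional example together with its limits in the cost parameters. Further verification results are due to Mguni (2018) and to Basei et al.\ (2022), whose explicit two-player solution depends only on the difference of the two states. A\"id et al.\ (2021) study a multidimensional game through viscosity solutions and numerics, and Zabaljauregui (2019) gives an algorithm for symmetric one-dimensional games. De Angelis and Ferrari (2018) solve a one-dimensional pollution game with singular controls. We know of no earlier construction of an exact threshold equilibrium in a nonzero-sum stochastic impulse game that does not reduce to one-dimensional problems. Nearly efficient Markov equilibria do appear in the pollution game of Dockner and Long (1993), but they rely on a small discount rate, whereas ours is fixed.

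The proof has to overcome two difficulties. First, the generator has no diffusion in the stock, and the drift of the stock changes sign between the free boundaries. The equations are therefore of forward-backward parabolic type; see Dalibard et al.\ (2022) for the obstacles this creates in other nonlinear problems. We work with functions of the stock that are holomorphic near the planner's steady state. For these, the derivative along the planner's flow controls the full derivative. Second, to leading order the four curves can be translated together, so the linearized problem is singular. We compute the composition of the linearized best replies at all frequencies, isolate the translation, and determine it at the next order using concavity.

Several tools are borrowed. The rescaling comes from the theory of small fixed costs for one agent (Dixit (1991), Altarovici et al.\ (2015)). There the inaction band scales like the fourth root of the cost, while here it scales like the cube root. The use of interpolation spaces follows Da Prato and Grisvard (1975) and Dore (1999). The linearization uses the ``good unknown'' of Alinhac (1989); see also Brauner et al.\ (2000).

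Section \ref{sec:setting} formulates the game. Section \ref{sec:solution} constructs a candidate and verifies that it is an equilibrium. Section \ref{sec:example} contains examples and comparative statics, and Section \ref{sec:conclusions} concludes.

\section{Setting and Problem Formulation}\label{sec:setting}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The state consists of the output $X>0$ and the pollution stock $P\ge0$. Between interventions,
\[
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,\qquad dP_t=h(X_t,P_t)dt,\qquad h(x,p):=\beta x-\delta p,
\]
with $\beta,\delta>0$. The generator is $\LL=\frac12\sigma^2\partial_x^2+\mu\partial_x+h\partial_p$.

The firm (agent 1) earns the flow $\pi(X)$, and the government (agent 2) bears the flow of damages $C(X)+D(P)$. Both discount at the rate $r>0$. Put $d_1=1$ and $d_2=-1$. An impulse of size $\xi>0$ by agent $i$ moves $X$ to $X+d_i\xi$ and costs her
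\[
\eps^3(K_i+\kappa_i\xi),\qquad K_i>0,\quad\kappa_i\ge0.
\]
For $D\equiv0$ this is the game of Ferrari and Koch (2019) with equal discount rates.

A \emph{policy} is a nondecreasing sequence of stopping times $\tau_n\to\infty$, possibly infinite, with $\mathcal F_{\tau_n}$-measurable sizes $\xi_n>0$. We divide the payoff of agent $i$ by $K_i$, so that she maximizes
\begin{equation}\label{payoff}
\mathbb E_{x,p}\bigg[\int_0^\infty e^{-rt}f_i(X_t,P_t)dt-\eps^3\sum_{n:\,\tau_n<\infty}e^{-r\tau_n}(1+\bk_i\xi_n)\bigg].
\end{equation}
Here the sum runs over her own impulses, and
\[
f_1(x,p):=\frac{\pi(x)}{K_1},\qquad f_2(x,p):=-\frac{C(x)+D(p)}{K_2},\qquad\bk_i:=\frac{\kappa_i}{K_i}.
\]

Four continuous functions $0<b_1<b_2<b_3<b_4$ on $[0,\infty)$ define a pair of \emph{threshold policies}. The firm moves output to $b_3(P)$ as soon as $X\le b_1(P)$, and the government moves it to $b_2(P)$ as soon as $X\ge b_4(P)$. We call $b_1,b_3$ the firm's \emph{trigger} and \emph{target}, and $b_4,b_2$ those of the government. These feedback rules also apply at time zero and immediately after an impulse of the other agent. If both agents wish to act at once, the government moves first; our proofs do not depend on this order. A policy is \emph{admissible} against the opponent's threshold policy if it keeps $X$ positive.

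\begin{definition}
A pair of threshold policies is an equilibrium from $(x,p)$ if both payoffs \eqref{payoff} are finite and neither agent gains by switching to any admissible policy. It is a Markov-perfect equilibrium if this holds for every $(x,p)\in(0,\infty)\times[0,\infty)$.
\end{definition}

\begin{assumption}\label{ass:main}\leavevmode
\begin{itemize}
\item[(i)] The functions $\mu$ and $\sigma>0$ are real-analytic and Lipschitz on $(0,\infty)$, the uncontrolled output never reaches $0$, and $\limsup_{x\to\infty}\mu(x)/x<r$.
\item[(ii)] The functions $\pi,C\ge0$ are real-analytic on $(0,\infty)$, with $\pi''<0$, $\pi'(0+)=\infty$, $\pi'(\infty)=0$, and $C',C''\ge0$.
\item[(iii)] $D\in C^2([0,\infty))$ satisfies $D,D',D''\ge0$, and $C'(x)+D'(p)>0$ for all $x,p>0$. Moreover, $D$ is real-analytic near $p^\circ:=\beta x^\circ/\delta$, where $x^\circ$ is the root of
\begin{equation}\label{steady}
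\frac{\pi'(x)}{K_1}=\frac1{K_2}\Big(C'(x)+\frac{\beta}{r+\delta}D'(\beta x/\delta)\Big).
\end{equation}
\end{itemize}
\end{assumption}

The root exists and is unique, since the left side decreases strictly from $\infty$ to $0$ and the right side is positive and nondecreasing.

\begin{assumption}\label{ass:growth}
The functions $D'(p)$ and $pD''(p)$ are bounded.
\end{assumption}

Both assumptions are in force unless we say otherwise. The letter $M$ and the symbol $O(\cdot)$ stand for bounds that may depend on the data, but not on $\eps$ or on the state.

\section{Solving the Two-Dimensional Pollution Control Problem}\label{sec:solution}

We first solve a frictionless planning problem and write the equilibrium conditions in coordinates centered at its solution. We then solve the resulting system exactly, and finally verify that the solution is an equilibrium.

\subsection{The Planner's Problem}

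Consider a planner who chooses a bounded positive output path $(x_t)$ to maximize
\begin{equation}\label{planner}
\int_0^\infty e^{-rt}(f_1+f_2)(x_t,p_t)dt,\qquad\dot p_t=h(x_t,p_t).
\end{equation}
Set $B:=\pi/K_1-C/K_2$, so that $B''<0$. For the feedback $x_*$ found below, we write $h_*(p):=h(x_*(p),p)$, and we let $\bar P^p_t$ solve $\dot{\bar P}=h_*(\bar P)$ with $\bar P_0=p$.

\begin{lemma}\label{lem:planner}
There are $x_*,\theta\in C^2([0,\infty))$ and $U_1,U_2\in C^1([0,\infty))$ with the following properties.
\begin{itemize}
\item[(a)] Each $y\in\{x_*,\theta\}$ is analytic near $p^\circ$, takes values in a compact subset of $(0,\infty)$, and has $(1+p)|y'|+(1+p)^2|y''|$ bounded.
\item[(b)] $x_*(p^\circ)=x^\circ$ and $x_*'\le0$, so that $h_*'\le-\delta$. If $D''(p^\circ)>0$, then $x_*'<0$ everywhere.
\item[(c)] For $i=1,2$,
\begin{equation}\label{limit}
f_i(x_*,p)+h_*U_i'-rU_i=0,\qquad\partial_xf_i(x_*,p)+\beta U_i'=d_i\theta.
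\end{equation}
\end{itemize}
The feedback $x_*$ is optimal in \eqref{planner}, and $U_i(p)=\int_0^\infty e^{-rt}f_i(x_*(\bar P^p_t),\bar P^p_t)dt$.
\end{lemma}

\begin{proof}
\emph{Step 1: the feedback.} The function $I:=(B')^{-1}$ is analytic, with $I'<0$. Its domain is an open half-line that contains $(0,\infty)$, and also contains $0$ if $C'>0$. The system
\[
\dot p=\beta I(\beta\lambda)-\delta p,\qquad\dot\lambda=(r+\delta)\lambda-D'(p)/K_2
\]
has a rest point at $(p^\circ,B'(x^\circ)/\beta)$. Its Jacobian there has determinant $-\delta(r+\delta)+\beta^2I'D''/K_2<0$ and has no vertical eigenvector. By the analytic stable manifold theorem, the local stable manifold is an analytic graph $\lambda(p)$. With $x_*:=I(\beta\lambda)$ we have $h_*'(p^\circ)<0$ and
\begin{equation}\label{costate}
h_*\lambda'=(r+\delta)\lambda-D'/K_2.
\end{equation}
Continue this solution to the maximal interval in $[0,\infty)$ on which $h_*$ vanishes only at $p^\circ$. On that interval $\bar P^p_t\to p^\circ$ monotonically, and so
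\begin{equation}\label{scc}
\lambda(p)=\frac1{K_2}\int_0^\infty e^{-(r+\delta)t}D'(\bar P^p_t)dt.
\end{equation}
Since $\partial_p\bar P^p_t>0$, this gives (b). In particular $|h_*|\ge\delta|p-p^\circ|$, and $\bar P^p_t\ge p^\circ/2$ for $t\ge(\log2)/\delta$. Thus $\lambda$ is nonnegative and bounded, and it is bounded away from zero if $D'>0$ on $(0,\infty)$. By Assumption \ref{ass:main}(iii), either this is the case or $C'>0$ everywhere. Hence $\beta\lambda$ stays in a compact subset of the domain of $I$, and the maximal interval is $[0,\infty)$. Equation \eqref{costate} and its derivative give $\lambda'=O(p^{-1})$ and $\lambda''=O(p^{-2})$ at infinity. This proves (a) for $x_*$.

\emph{Step 2: the individual payoffs.} By \eqref{costate}, the following two expressions agree, where $\pi$ and $C$ are evaluated at $x_*$:
\[
\Theta:=\frac{(r+\delta)\pi'-h_*x_*'\pi''}{K_1}=\frac{(r+\delta)C'+\beta D'-h_*x_*'C''}{K_2}.
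\]
The first shows that $\Theta\ge(r+\delta)\pi'(x^\circ)/K_1$ on $[p^\circ,\infty)$. The second shows that $\Theta>0$ on $(0,p^\circ]$. Also, $\Theta$ and $(1+p)\Theta'$ are bounded. Define
\[
\theta(p):=\int_0^\infty\exp\Big(-\int_0^t\big(r-h_*'(\bar P^p_s)\big)ds\Big)\Theta(\bar P^p_t)dt.
\]
Then $\theta$ is bounded above and away from zero. It is analytic near $p^\circ$, because the complex flow of $h_*$ maps a small disc around $p^\circ$ into itself. It solves $(r-h_*')\theta-h_*\theta'=\Theta$, and this equation and its derivative give the remaining bounds in (a).

Put $y_i:=(d_i\theta-\partial_xf_i(x_*,p))/\beta$ and $U_i:=(f_i(x_*,p)+h_*y_i)/r$. The equation for $\theta$ becomes
\[
(r-h_*')y_i-h_*y_i'=\frac{d}{dp}f_i(x_*(p),p).
\]
Therefore $U_i'=y_i$, which proves (c). By (c) and concavity, $f_1+f_2+h(U_1+U_2)'-r(U_1+U_2)\le0$, with equality at $x=x_*(p)$. Integrating this inequality and \eqref{limit} along paths proves the last assertions.
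\end{proof}

\subsection{Construction of a Candidate Solution}

We look for curves $b_1,\dots,b_4$ and functions $V_1,V_2$ on the band $\mathcal B:=\{b_1(p)\le x\le b_4(p)\}$. Writing $\tilde V_i:=V_i-d_i\eps^3\bk_ix$, we require the following for every $p$.
\begin{itemize}
\item[(F1)] $(\LL-r)V_i+f_i=0$ in $\mathcal B$.
\item[(F2)] $\partial_x\tilde V_i$ vanishes at the trigger and at the target of agent $i$, and $\tilde V_i$ is larger by $\eps^3$ at her target than at her trigger.
\item[(F3)] $V_i$ takes the same value at the trigger and at the target of her opponent.
\end{itemize}

Define the scales
\begin{equation}\label{scales}
\omega:=\Big(\frac{3\sigma^2(x_*)}{4\theta}\Big)^{1/3},\qquad\nu:=\frac{2\omega^2}{\sigma^2(x_*)}=\frac{3}{2\omega\theta},\qquad N:=-\nu h_*\partial_p.
\end{equation}
With $\ell:=\sqrt{2/3}$, define the nodes
\[
z_1=-1-\tfrac\ell2,\qquad z_2=-1+\tfrac\ell2,\qquad z_3=1-\tfrac\ell2,\qquad z_4=1+\tfrac\ell2,
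\]
and let $J:=[z_1,z_4]$. In the variable $\hat z:=z+\ell/2$, the nodes are $-1,\ \ell-1,\ 1,\ \ell+1$. The leading profile is the cubic $w_0$ with $w_0(z_1)=0$ and $w_0'=\frac34(1-\hat z^2)$. It satisfies
\[
w_0'(z_1)=w_0'(z_3)=0,\qquad w_0(z_3)=1,\qquad w_0(z_2)=w_0(z_4),\qquad w_0''+\tfrac32z=-\tfrac{3\ell}4.
\]

Our unknowns are functions $\eta(p)$, $u_i(p)$, $w_i(z,p)$, and a polynomial $\phi(z,p)$ of degree at most three in $z$. We set
\[
\phi_i(z,p):=d_i\phi(d_iz,p),\qquad\zeta_i:=z+d_i\eta+\eps\phi_i,\qquad\chi_i:=x_*+d_i\eps\omega\zeta_i,\qquad v_i:=w_0+\eps w_i,
\]
and take as candidates
\begin{equation}\label{ansatz}
b_m(p):=\chi_1(z_m,p),\qquad\tilde V_i(\chi_i(z,p),p):=U_i(p)+\eps u_i(p)+\eps^3v_i(z,p).
\end{equation}
Note that $\chi_2(z,p)=\chi_1(-z,p)$. In her own coordinate, each agent therefore has trigger $z_1$ and target $z_3$, and her opponent has trigger $z_4$ and target $z_2$. We often suppress the argument $p$. Condition (F2) reads
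\begin{equation}\label{own}
\partial_zw_i(z_1)=\partial_zw_i(z_3)=0,\qquad w_i(z_1)=w_i(z_3).
\end{equation}

Let $\mathcal E_i$ be the left side of (F1), multiplied by $\nu/\eps$ and evaluated at $x=\chi_i$. Omit the index $i$, and write $\psi:=v_z/\zeta_z$ and $h=h_*+d\eps\beta\omega\zeta$. The chain rule, \eqref{limit} and \eqref{scales} give the exact formula
\begin{align}
\mathcal E={}&\frac{\sigma^2(\chi)}{\sigma^2(x_*)}\frac{\psi_z}{\zeta_z}+\frac32\zeta
+\frac{d\eps\nu}{\omega}\,\psi\big(\mu(\chi)-h\chi_p\big)+\nu h(u'+\eps^3w_p)-r\nu(u+\eps^2v)\nonumber\\
&+\frac\nu\eps\big(f(\chi,p)-f(x_*,p)-\partial_xf(x_*,p)(\chi-x_*)\big)+d\eps^2\nu\bk\big(\mu(\chi)-r\chi\big),\label{exact}
\end{align}
where
\begin{equation}\label{chip}
\partial_p\chi_i=x_*'+d_i\eps\omega'\zeta_i+\omega\big(\eps\eta'+d_i\eps^2\partial_p\phi_i\big).
\end{equation}
We shall treat $\eps\eta'$, $\eps^2\phi_p$ and $\eps^2w_p$ as quantities of order one. Accordingly, we define a remainder $R_i$ by the identity
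\begin{align}
\mathcal E_i={}&\tfrac32d_i\eta-\tfrac{3\ell}4-(N+r\nu)u_i\nonumber\\
&+\eps\Big[(\partial_z^2-\eps^2N)(w_i-w_0'\phi_i)+d_iw_0'\,\eps N\eta+Q_i\Big]+\eps^2R_i,\label{expansion}
\end{align}
where, with all data evaluated at $x_*$,
\begin{equation}\label{Q}
Q_i:=d_i\omega(z+d_i\eta)\Big(\frac{2\sigma'}\sigma w_0''+\beta\nu u_i'\Big)+\frac{d_i\nu}\omega(\mu-h_*x_*')w_0'+\frac{\nu\omega^2}2\,\partial_x^2f_i\,(z+d_i\eta)^2.
\end{equation}
Conditions (F1) and (F3) then follow from the system
\begin{align}
(N+r\nu)u_i&=\tfrac32d_i\eta-\tfrac{3\ell}4+\eps w_i(z_3),\label{S1}\\
(\partial_z^2-\eps^2N)(w_i-w_0'\phi_i)-w_i(z_3)&=-d_iw_0'\,\eps N\eta-Q_i-\eps R_i,\label{S2}\\
w_i(z_4)-w_i(z_2)&=-2\bk_i\omega-\eps\bk_i\omega\big(\phi_i(z_4)-\phi_i(z_2)\big).\label{S3}
\end{align}
No term has been dropped.

\subsection{The Function Spaces}

Fix a closed complex disc $\mathbb D$ centered at $p^\circ$, and put $\Omega:=[0,\infty)\cup\mathbb D$. We take $\mathbb D$ so small that the following hold.
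\begin{itemize}
\item The functions $x_*,\omega^{\pm1},\nu$ are holomorphic near $\mathbb D$, and $\mu,\sigma^{\pm1},\pi,C$ are holomorphic near the closure of $x_*(\Omega)$.
\item The real parts of $\nu$ and of $-\nu\omega^2B''(x_*)$ have a positive lower bound on $\Omega$.
\item The field $\nu h_*$ vanishes in $\Omega$ only at $p^\circ$, and its flow $(\Phi_t)_{t\ge0}$ maps $\mathbb D$ into itself.
\end{itemize}
The last requirement can be met because $(\nu h_*)'(p^\circ)<0$. The flow also preserves $[0,\infty)$.

Let $Z$ be a complex Banach space and $0<\alpha<1$. We denote by $E^\alpha(Z)$ the space of continuous maps $y:\Omega\to Z$, holomorphic in the interior of $\mathbb D$, for which
\[
\|y\|_\alpha:=\|y\|_\infty+\sup_{t>0}t^{-\alpha}\|y\circ\Phi_t-y\|_\infty<\infty.
\]
We omit $Z$ when $Z=\mathbb C$. We regard $-N$ as the generator of the contraction semigroup $y\mapsto y\circ\Phi_t$, acting on those bounded continuous maps, holomorphic inside $\mathbb D$, on which it is strongly continuous in the supremum norm. Elements of the domain of $N$ are $C^1$ on $[0,\infty)$.

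A \emph{coefficient} is a function $c$ that is holomorphic near $\mathbb D$ and $C^1$ on $[0,\infty)$, with $c$ and $(1+p)c'$ bounded. Coefficients are Lipschitz along the flow, and so belong to every $E^\alpha$. By Lemma \ref{lem:planner}, the functions $x_*,x_*',h_*x_*',\omega^{\pm1},\omega',N\omega,\nu$ are coefficients.

\begin{lemma}\label{lem:transport}
Let $0<\tau\le1$. The following hold with $M$ independent of $\tau$.
\begin{itemize}
\item[(a)] $\|y'\|_\infty\le M\|Ny\|_\infty$ and $\|y'\|_\alpha\le M\|Ny\|_\alpha$.
\item[(b)] If $c$ is a coefficient with $\inf_\Omega\operatorname{Re}c>0$ and $g\in E^\alpha$, then $(\tau N+c)y=g$ has a unique bounded solution, and $\|y\|_\alpha+\tau\|Ny\|_\alpha\le M\|g\|_\alpha$.
\item[(c)] $\tau\|Ny\|_\infty\le\tau^\alpha(\|y\|_\alpha+\tau\|Ny\|_\alpha)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $y'=-Ny/(\nu h_*)$, and $y'$ is holomorphic inside $\mathbb D$. By the maximum principle and Cauchy's estimates, $y'$ and $y''$ are bounded by $M\|Ny\|_\infty$ on the concentric disc of half the radius. Outside the concentric disc of a quarter of the radius, $1/(\nu h_*)$ is bounded and Lipschitz along the flow. Every sufficiently short orbit segment lies in one of these two sets, and both estimates follow.

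(b) Integration along orbits gives
\[
y=\int_0^\infty\exp\Big(-\int_0^tc\circ\Phi_{\tau s}\,ds\Big)\,g\circ\Phi_{\tau t}\,dt.
\]
Let $c_0:=\inf\operatorname{Re}c$. The exponential is bounded by $e^{-c_0t}$, and composing it with $\Phi_{t'}$ changes it by at most $Mtt'e^{-c_0t}$. This bounds $\|y\|_\alpha$, and the equation then bounds $\tau\|Ny\|_\alpha$.

(c) Use $\tau Ny=y-y\circ\Phi_\tau+\int_0^\tau\big(Ny-(Ny)\circ\Phi_t\big)dt$.
\end{proof}

Part (a) is the reason for working on a complex disc. It fails for functions on the half-line alone, because $h_*(p^\circ)=0$.

We shall use the following scalar spaces:
\begin{itemize}
\item $E:=E^{1/4}$;
\item $E_*:=E^{3/4}$, with the norm $\|y\|_{1/4}+\eps\|y\|_{3/4}$;
\item $E_\tau:=\{y\in E:Ny\in E\}$, with the norm $\|y\|_{1/4}+\tau\|Ny\|_{1/4}$, for $0<\tau\le1$.
\end{itemize}
They are Banach algebras, with constants independent of $\eps$ and $\tau$. The next lemma is a form of Dore's (1999) theorem. We include the argument because we need operator-valued symbols and uniformity in $\eps$.

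\begin{lemma}\label{lem:calculus}
Fix $0<s_0\le\frac12$ and an obtuse angle $\vartheta$. Put $\Sigma:=\{s\ne-s_0:|\arg(s+s_0)|<\vartheta\}$, and let $\eps^2\le s_0$.
\begin{itemize}
\item[(a)] Let $S$ be a bounded holomorphic function on $\Sigma$ whose values are bounded operators between Banach spaces $Z$ and $Z'$. Then $S(\eps^2N):E^{1/4}(Z)\to E^{1/4}(Z')$ has norm at most $M\sup_\Sigma\|S\|$.
\item[(b)] The maps $(1+\eps^2N)^{1/2}:E_*\to E$ and $1+\eps^2N:E_{\eps^2}\to E$ are isomorphisms, uniformly in $\eps$. In particular, $E_\eps\subset E_{\eps^2}\subset E_*$ with uniformly bounded embeddings.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A:=1+N$. We use the standard resolvent description of the H\"older spaces of a bounded semigroup (Triebel (1978), Sections 1.13--1.14):
\[
\|y\|_\alpha\asymp\|y\|_\infty+\sup_{\tau\ge1}\tau^\alpha\|A(\tau+A)^{-1}y\|_\infty.
\]
On the contour $\mathcal C:=\frac12+e^{\pm\mathrm i\vartheta}[0,\infty)$, the Laplace formula for the resolvent gives $\|A(s-A)^{-1}y\|_\infty\le M|s|^{-\alpha}\|y\|_\alpha$. Suppose that $\tilde S$ is holomorphic in $|\arg s|<\vartheta$, with $\|\tilde S(s)\|\le|s|^\gamma$ and $0<\alpha-\gamma<1$. The sectorial functional calculus (Haase (2006)) gives
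\[
\tilde S(A)y=\frac1{2\pi\mathrm i}\int_{\mathcal C}\tilde S(s)A(s-A)^{-1}y\,\frac{ds}s.
\]
The values of $\tilde S$ commute with the semigroup, so this calculus is multiplicative, as in the scalar case. Applying $A(\tau+A)^{-1}$ replaces $ds/s$ by $ds/(\tau+s)$. The resulting integral is at most
\[
M\|y\|_\alpha\int_0^\infty\frac{t^{\gamma-\alpha}}{\tau+t}\,dt\le M\tau^{\gamma-\alpha}\|y\|_\alpha.
\]
Hence $\tilde S(A)$ is bounded from $E^\alpha(Z)$ to $E^{\alpha-\gamma}(Z')$.

Part (a) is the case $\gamma=0$ and $\tilde S(s)=S(\eps^2(s-1))$. The cases $\gamma=\pm\frac12$ show that $A^{1/2}:E^{3/4}\to E^{1/4}$ is an isomorphism. On the sector, the three quantities $|1+\eps^2(s-1)|^{1/2}$, $|1+\eps s^{1/2}|$ and $1+\eps|s|^{1/2}$ are uniformly comparable. The case $\gamma=0$ therefore gives
\[
\|(1+\eps^2N)^{1/2}y\|_{1/4}\asymp\|y\|_{1/4}+\eps\|A^{1/2}y\|_{1/4},
\]
with inverse $(1+\eps^2N)^{-1/2}$. This is the first isomorphism in (b). The second is Lemma \ref{lem:transport}(b).
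\end{proof}

From now on, $Z$ is the Banach algebra of functions $F\in C(J)\cap C^1([z_1,z_4))$ with
\[
\|F\|_Z:=\sup|F|+\sup|(z_4-z)F'(z)|<\infty.
\]
We define, with the sums of the indicated norms,
\begin{align*}
Y&:=\{F\in E^{1/4}(Z):\ F(z_1),F(z_3)\in E_*\},\\
\mathcal W&:=\{w:\ w,w_z,w_{zz},\eps^2Nw\in Y,\text{ and \eqref{own} holds}\},\\
\mathcal U&:=\{u:\ u,Nu\in E_*\}.
\end{align*}
Finally, $\mathcal P$ is the space of polynomials in $z$ of degree at most three over $E_{\eps^2}$.

The space $Y$ is a Banach algebra, uniformly in $\eps$. Its extra regularity at $z_1$ and $z_3$ prevents a loss of derivatives in the smooth-fit conditions. We shall use the following immediate fact:
\begin{equation}\label{vanish}
\text{if }F,\hat F\in E^{1/4}(Z)\text{ and }F(z_1)=F(z_3)=0,\text{ then }\|F\hat F\|_Y\le M\|F\|_{1/4}\|\hat F\|_{1/4}.
\end{equation}

\subsection{The Linearized Game}

\begin{proposition}\label{prop:linear}
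There is a bounded linear functional $\Lambda$ on $Z$, with
\begin{equation}\label{Lambda}
\Lambda(1)=0,\qquad\Lambda(z)=-\tfrac89,\qquad\Lambda(w_0')=\tfrac\ell3,
\end{equation}
such that the following holds for all small $\eps$. If $F_i\in Y$ and $G_i\in E_{\eps^2}$ satisfy
\begin{equation}\label{compat}
G_1-G_2+\Lambda(F_1-F_2)=0\quad\text{on }\Omega,
\end{equation}
then the system
\begin{equation}\label{linear}
(\partial_z^2-\eps^2N)(w_i-w_0'\phi_i)-w_i(z_3)=F_i,\qquad w_i(z_4)-w_i(z_2)=G_i,\qquad i=1,2,
\end{equation}
has a solution $(w_1,w_2,\phi)\in\mathcal W^2\times\mathcal P$. It is given by a linear operator of the data, whose norm is bounded uniformly in $\eps$.
\end{proposition}

\begin{proof}
In the first three steps we replace $\eps^2N$ by a complex number $s$, and we put $k:=\sqrt s$.

\emph{Step 1: one agent.} For $s\notin(-\infty,-1]$, $F\in Z$ and $q\in\mathbb C$, consider
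\begin{equation}\label{ode}
g''-sg-g(z_3)=F,\qquad g(z_1)=g(z_3),\qquad g(z_4)-g(z_2)=q.
\end{equation}
Suppose that $F=0$. For $s\neq0$, the function $g$ is then a combination of $1$, $\cosh k\hat z$ and $\sinh k\hat z$, and for $s=0$ it is a quadratic. The boundary conditions force
\[
g=\frac{q\cosh k\hat z}{2\sinh k\,\sinh\ell k}+\text{const}\quad(s\ne0),\qquad g=\frac{q\hat z^2}{4\ell}+\text{const}\quad(s=0).
\]
Since $s\neq-1$, the equation determines the constant. Thus solutions are unique. By the Fredholm alternative, \eqref{ode} always has a solution $g[s;F,q]\in C^2(J)$, and the solution operator is holomorphic in $s$.

Define
\[
\Gamma(g):=\tfrac\ell2\big[(2-\ell)g'(z_3)-(2+\ell)g'(z_1)\big],\qquad\Lambda(F):=\Gamma(g[0;F,0]).
\]
For $F=1$, $F=z$ and $F=w_0'$, the derivative of $g[0;F,0]$ is, respectively,
\[
0,\qquad\tfrac12\hat z^2-\tfrac\ell2\hat z-\tfrac16,\qquad-\tfrac14\hat z^3+\tfrac14(1+\ell^2)\hat z.
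\]
This gives \eqref{Lambda}. The formulas for $F=0$ give
\begin{equation}\label{transfer}
\Gamma(g[s;0,q])=\varrho(s)q,\qquad\varrho(s):=\frac{\ell\sqrt s}{\sinh(\ell\sqrt s)}.
\end{equation}
By Euler's product for $\sinh$, we have $|\varrho(s)|<1$ when $\operatorname{Re}s\ge0$ and $s\ne0$. The zero of $1-\varrho$ at the origin is simple. Moreover, $\varrho$ tends to zero at infinity in every closed sector that avoids the negative axis. We can therefore fix a sector $\Sigma$, as in Lemma \ref{lem:calculus}, in whose closure $1-\varrho^2$ vanishes only at the origin.

\emph{Step 2: a uniform estimate.} Put $\langle s\rangle:=1+|s|$ and $|F|_s:=\|F\|_Z+\langle s\rangle^{1/2}(|F(z_1)|+|F(z_3)|)$. We claim that, for $s\in\Sigma$,
\begin{equation}\label{estimate}
\langle s\rangle|g|_s+|g'|_s+|g''|_s\le M\Delta,\qquad\Delta:=|F|_s+\langle s\rangle|q|.
\end{equation}
It suffices to bound the first term, since the equation then bounds the third, and these two bound the second. For bounded $s$ the claim follows from Step 1.

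Let $|s|$ be large, so that $\operatorname{Re}k\ge|k|/M$. Extend $F$ continuously to $\mathbb R$ by constants, and set $g_0:=-(2k)^{-1}e^{-k|\cdot|}*F$. Then $g_0''-sg_0=F$ and $|sg_0|\le M\|F\|_Z$. For $z\in[z_1,z_4)$ and $y\in\mathbb R$ we have $|F(y)-F(z)|\le4\|F\|_Z|y-z|/(z_4-z)$. Subtracting $F(z)$ under the convolution integrals yields
\[
|sg_0'(z)|+|k|\,|sg_0(z)+F(z)|\le\frac{M\|F\|_Z}{z_4-z}.
\]
Hence $|s|\,|g_0|_s\le M|F|_s$.

Now let $\tilde g:=g_0+c_1e^{-k(z-z_1)}+c_4e^{-k(z_4-z)}$, and impose the boundary conditions of \eqref{ode}. The matrix of the resulting system for $(c_1,c_4)$ is exponentially close to the identity. Its right sides are $g_0(z_3)-g_0(z_1)$ and $q-g_0(z_4)+g_0(z_2)$. Therefore $|c_1|\le M|k|^{-3}\Delta$ and $|c_4|\le M|k|^{-2}\Delta$. The two exponentials have $|\cdot|_s$-norms $O(|k|)$ and $O(1)$, so $|s|\,|\tilde g|_s\le M\Delta$. Finally, $g=\tilde g-\tilde g(z_3)/(1+s)$, and \eqref{estimate} follows.

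\emph{Step 3: two agents.} Let $g_i:=w_i-w_0'\phi_i$ and $q_i:=g_i(z_4)-g_i(z_2)$. The differential equation in \eqref{linear}, together with $w_i(z_1)=w_i(z_3)$, says that $g_i=g[s;F_i,q_i]$. The derivative conditions in \eqref{own} say that
\begin{equation}\label{phi}
\phi_i(z_1)=-\tfrac23g_i'(z_1),\qquad\phi_i(z_3)=\tfrac23g_i'(z_3).
\end{equation}
These prescribe $\phi$ at the four nodes, and so determine it.

Let $j$ be the opponent of $i$. Then $\phi_i(z_4)=-\phi_j(z_1)$ and $\phi_i(z_2)=-\phi_j(z_3)$. Also, $w_0'(z_4)=-\frac34\ell(2+\ell)$ and $w_0'(z_2)=\frac34\ell(2-\ell)$. The last condition in \eqref{linear} is therefore $q_i+\Gamma(g_j)=G_i$. By \eqref{transfer}, these two conditions are equivalent to
\begin{align*}
(1+\varrho)(q_1+q_2)&=G_1+G_2-\Gamma(g[s;F_1+F_2,0]),\\
(1-\varrho)(q_1-q_2)&=G_1-G_2+\Gamma(g[s;F_1-F_2,0]).
\end{align*}
Under \eqref{compat}, the last right side vanishes at $s=0$. Hence $q_1$ and $q_2$ are holomorphic in $\Sigma$, and the maximum principle bounds them near the origin. Away from the origin, $(1\pm\varrho)^{-1}$ is bounded. We also have $|g'(z_1)|+|g'(z_3)|\le M\|g\|_Z$, and $w_0'\phi_i$ vanishes at $z_1$ and $z_3$. Thus \eqref{estimate} and \eqref{phi} give
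\begin{equation}\label{symbol}
\langle s\rangle\|\phi\|+\sum_i\big(\langle s\rangle|w_i|_s+|w_i'|_s+|w_i''|_s\big)\le M\sum_i\big(|F_i|_s+\langle s\rangle|G_i|\big).
\end{equation}
We extend this solution operator to all data by first replacing $F_i$ with
\[
F_i-\tfrac{3d_i}{2\ell}\big(G_1-G_2+\Lambda(F_1-F_2)\big)w_0'.
\]
The modified data satisfy \eqref{compat}. Since $|w_0'|_s\le M$, the bound \eqref{symbol} persists.

\emph{Step 4: substituting $\eps^2N$ for $s$.} Let $\Pi F$ be the affine function that agrees with $F$ at $z_1$ and $z_3$, and put $T(s):=1-\Pi+(1+s)^{1/2}\Pi$. Then $|F|_s\asymp\|T(s)F\|_Z$ on $\Sigma$. By Lemma \ref{lem:calculus}(b), $\|F\|_Y\asymp\|T(\eps^2N)F\|_{1/4}$. By \eqref{symbol}, the map
\[
\big(TF_i,(1+s)G_i\big)_{i=1,2}\longmapsto\big((1+s)\phi,\ ((1+s)Tw_i,Tw_i',Tw_i'')_{i=1,2}\big)
\]
is a bounded holomorphic operator-valued function of $s\in\Sigma$. Lemma \ref{lem:calculus}(a) gives the required bound. The identities \eqref{own} and \eqref{linear} pass from symbols to operators because the calculus is linear and multiplicative.
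\end{proof}

\subsection{Existence of the Candidate}

Let $\mathcal X:=\mathcal U^2\times E_\eps\times\mathcal W^2\times\mathcal P$ be the space of the unknowns $(u_1,u_2,\eta,w_1,w_2,\phi)$.

\begin{lemma}\label{lem:remainder}
Fix a radius. For all small $\eps$, the remainder $R_i$ in \eqref{expansion} is a bounded Lipschitz map from the ball of that radius in $\mathcal X$ to $Y$, with constants independent of $\eps$.
\end{lemma}

\begin{proof}
Write $O_Y(\eps^m)$ for $\eps^m$ times a map into $Y$ that is uniformly bounded and uniformly Lipschitz on the ball. Sums and products of $O_Y(1)$ terms are $O_Y(1)$. We omit the index $i$, so $\phi$ stands for $\phi_i$.

By Lemmas \ref{lem:transport}(a) and \ref{lem:calculus}(b), the quantities $u,u',\eta,w,w_z,w_{zz},\eps^2w_p,\phi,\phi_z,\phi_{zz}$ are $O_Y(1)$. A geometric series gives $1/\zeta_z=1-\eps\phi_z+O_Y(\eps^2)$. By Cauchy's estimates, the $m$-th Taylor coefficients of $\mu,\sigma^2,\pi,C$ at $x_*(p)$ have $E_*$-norm at most $M^{m+1}$. Their Taylor series in $\chi-x_*=d\eps\omega\zeta$ thus converge in $Y$, and the tail starting at order $m$ is $O_Y(\eps^m)$.

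Up to $O_Y(\eps^2)$, the first two terms of \eqref{exact} are therefore
\[
w_0''+\tfrac32(z+d\eta)+\eps\Big[w_{zz}-2w_0''\phi_z-w_0'\phi_{zz}+\tfrac32\phi+d\omega(z+d\eta)\frac{2\sigma'}\sigma w_0''\Big].
\]
Since $w_0'''=-\frac32$, the first four terms in the bracket equal $\partial_z^2(w-w_0'\phi)$. To the same accuracy, the fourth and later terms of \eqref{exact} add up to
\[
-(N+r\nu)u+\eps\Big[-\eps^2Nw+d\beta\nu\omega(z+d\eta)u'+\tfrac12\nu\omega^2\partial_x^2f\,(z+d\eta)^2\Big].
\]

It remains to treat the third term. By \eqref{chip} and Lemma \ref{lem:transport}(a), $\chi_p$ is bounded and Lipschitz with values in $E^{1/4}(Z)$. So is each term on the right side of
\[
\nu h\chi_p=\nu h_*x_*'-\omega\,\eps N\eta-d\omega\,\eps^2N\phi+\eps\,d\zeta\,(\beta\nu\omega\chi_p-N\omega),
\]
and the last term remains so after division by $\eps$. Moreover, $\psi=w_0'+\eps(w_z-w_0'\phi_z)/\zeta_z$, and both summands vanish at $z_1$ and $z_3$, by \eqref{own}. By \eqref{vanish}, the third term of \eqref{exact} equals
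\[
\eps w_0'\Big[\frac{d\nu}\omega\big(\mu(x_*)-h_*x_*'\big)+d\,\eps N\eta+\eps^2N\phi\Big]+O_Y(\eps^2).
\]
Adding the three expressions gives \eqref{expansion} with $R_i=O_Y(1)$.
\end{proof}

\begin{proposition}\label{prop:exist}
For all small $\eps$, the system \eqref{S1}--\eqref{S3} has a solution in $\mathcal X$ that is real for real $p$ and has norm at most $M$. If $D\equiv0$, this solution does not depend on $p$.
\end{proposition}

\begin{proof}
Regard the last terms of the three equations,
\begin{equation}\label{frozen}
\eps w_i(z_3)\in E_*,\qquad\eps R_i\in Y,\qquad\eps\bk_i\omega\big(\phi_i(z_4)-\phi_i(z_2)\big)\in E_{\eps^2},
\end{equation}
as given data of norm at most one. The remaining system can be solved in the following order.

First, add the two equations \eqref{S1}. The unknown $\eta$ cancels, and Lemma \ref{lem:transport}(b) determines $u_+:=u_1+u_2\in\mathcal U$.

Second, by \eqref{Q} and \eqref{Lambda},
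\[
\Lambda(Q_1-Q_2)=-\tfrac89\big(\nu\omega^2B''(x_*)\eta+\beta\nu\omega u_+'\big)+c,
\]
where $c$ is a fixed coefficient. Indeed, the terms in $\eta w_0''$ cancel between the agents, while those in $\eta u_i'$ and $\eta^2$ do not depend on $z$. Let $G_i$ be the right side of \eqref{S3}. Condition \eqref{compat} for \eqref{S2}--\eqref{S3} becomes
\[
\Big(\tfrac{2\ell}3\,\eps N-\tfrac89\nu\omega^2B''(x_*)\Big)\eta=\tfrac89\beta\nu\omega u_+'-c+G_1-G_2-\Lambda(\eps R_1-\eps R_2).
\]
The right side is known and is bounded in $E$. By strict concavity of $B$ and the choice of $\mathbb D$, Lemma \ref{lem:transport}(b) applies and determines $\eta\in E_\eps$.

Third, \eqref{S1} determines $u_1,u_2\in\mathcal U$, and their sum is $u_+$ by uniqueness.

Fourth, the right side of \eqref{S2} is now a known element of $Y$, by \eqref{vanish}, and \eqref{compat} holds. Proposition \ref{prop:linear} gives $w_1,w_2,\phi$.

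These four operations define a map from the data \eqref{frozen} to $\mathcal X$. It is bounded by some $M_0$ and is Lipschitz, uniformly in $\eps$. On the ball of radius $M_0$ in $\mathcal X$, the expressions \eqref{frozen} have norm and Lipschitz constant $O(\eps)$, by Lemma \ref{lem:remainder}. For small $\eps$, the composition is a contraction of this ball. Its fixed point solves the system.

Every operation commutes with the conjugation $y(p)\mapsto\overline{y(\bar p)}$, so the fixed point is real for real $p$. If $D\equiv0$, then $x_*$ and $\theta$ are constant, and every operation preserves independence of $p$.
\end{proof}

\subsection{The Equilibrium Theorem}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:main} and \ref{ass:growth} hold. There is $\eps_0>0$ such that, for every $0<\eps<\eps_0$, there are $C^1$ functions $0<b_1<b_2<b_3<b_4$ on $[0,\infty)$ whose threshold policies form a Markov-perfect equilibrium. With $x_*,\theta,U_i$ as in Lemma \ref{lem:planner} and $\omega$ as in \eqref{scales}, this equilibrium has the following properties.
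\begin{itemize}
\item[(i)] There is a function $\eta$, bounded uniformly in $\eps$, such that for $m=1,\dots,4$,
\[
b_m=x_*+\eps\omega\,(z_m+\eta)+O(\eps^2),\qquad b_m'=x_*'+O(\eps^{1/4}).
\]
In particular, both impulse sizes $b_3-b_1$ and $b_4-b_2$ equal $\eps\big(6\sigma^2(x_*)/\theta\big)^{1/3}+O(\eps^2)$.
\item[(ii)] From every initial state $(x,p)$, almost surely,
\[
\sup_{t>0}\Big(|P_t-\bar P^p_t|+|X_t-x_*(\bar P^p_t)|\Big)\le M\eps.
\]
\item[(iii)] For $b_1(p)\le x\le b_4(p)$, the equilibrium payoffs satisfy $V_i(x,p)=U_i(p)+O(\eps)$ and
\[
(V_1+V_2)(x,p)=(U_1+U_2)(p)-\eps\sqrt{\tfrac23}\int_0^\infty e^{-rt}(\omega\theta)(\bar P^p_t)dt+O(\eps^2).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take the solution given by Proposition \ref{prop:exist}. Since $\partial_z\zeta_i=1+O(\eps)$, formula \eqref{ansatz} defines bounded positive $C^1$ curves, with gaps of at least $\eps/M$. It also defines $C^1$ functions $V_i$ on $\mathcal B$, with $\partial_x^2V_i$ continuous, which satisfy (F1)--(F3).

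Beyond the trigger of agent $i$, extend $\tilde V_i$ as a constant in $x$. Beyond her opponent's trigger, extend $V_i$ as a constant in $x$. Then $V_i$ is continuous, and by (F2) it is $C^1$ across her own trigger. By (F3), the opponent's threshold impulses leave $V_i$ unchanged. Lemma \ref{lem:planner} shows that $V_1$ is bounded and that $|V_2|\le M(1+x+p)$.

\emph{Step 1: no impulse gains more than it costs.} The function $\partial_zw_i$ vanishes at $z_1$ and $z_3$, and $\partial_z^2w_i$ is bounded. Hence $|\partial_zw_i|\le M|w_0'|$ on $J$, and $\partial_zv_i$ has the sign of $w_0'$ for small $\eps$. As a function of $d_ix$, therefore, $\tilde V_i$ is constant up to the trigger, rises by $\eps^3$ up to the target, and is nonincreasing afterwards. It follows that, for every state and every feasible $\xi>0$,
\begin{equation}\label{jump}
V_i(x+d_i\xi,p)-V_i(x,p)\le\eps^3(1+\bk_i\xi).
\end{equation}
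Equality holds for the impulses of her threshold policy.

\emph{Step 2: delaying an impulse does not pay.} In the action region of agent $i$, we have $\tilde V_i=y(p):=U_i+\eps u_i+\eps^4w_i(z_1)$, and $y'=U_i'+O(\eps)$. There,
\[
H:=(\LL-r)V_i+f_i=f_i+hy'-ry+d_i\eps^3\bk_i(\mu(x)-rx).
\]
By (F1) and the $C^1$ fit, the value of $H$ at the trigger is $-\frac12\sigma^2\partial_x^2V_i$, where the derivative is taken from inside the band. This is negative, because $\partial_z^2v_i(z_1)=\frac32+O(\eps)$. Next, \eqref{limit} and the boundedness of $\mu'$ give
\[
d_i\partial_xH=d_i\big(\partial_xf_i(x,p)-\partial_xf_i(x_*,p)\big)+\theta+O(\eps).
\]
By concavity of $f_i$ in $x$, the first term is at least its value at the trigger, which is $O(\eps)$. Since $\inf\theta>0$, the function $H$ increases with $d_ix$ up to the trigger. Thus $H<0$ throughout the action region.

\emph{Step 3: best replies.} Let agent $i$ use any admissible policy against her opponent's threshold policy. Let $b$ be the opponent's trigger. By \eqref{chip}, both $b'$ and $h_*b'$ are bounded. So between impulses, $X-b(P)$ is an It\^o process whose coefficients are bounded near the trigger. Unless agent $i$ acts, this process must cover a distance of at least $\eps/M$ between two impulses of the opponent. Hence impulses do not accumulate. By Assumption \ref{ass:main}(i), the state is defined for all times. The same argument applies when both agents use their threshold policies.

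We need a barrier to handle the growth of $V_2$. Choose $\gamma>1$ close to one. Let $\Psi_0$ be a nondecreasing $C^2$ function that vanishes on $(0,\sup b_4]$ and equals $x^\gamma$ for large $x$. By Assumption \ref{ass:main}(i), $(\LL-r)\Psi_0\le M-x^\gamma/M$. By Young's inequality, $(\LL-r)p^\gamma\le Mx^\gamma$. For a small $c>0$ and a large $M'$, the function $\Psi:=M'+\Psi_0(x)+cp^\gamma$ therefore satisfies $(\LL-r)\Psi\le0$. Neither an impulse of the government nor a threshold impulse of the firm increases $\Psi$. We use this $\Psi$ when $i=2$, and we put $\Psi:=0$ when $i=1$. In both cases, $\hat V:=V_i+\eps'\Psi$ is bounded below for each $\eps'>0$.

Between impulses, the state lies outside the opponent's action region. There $\hat V$ is $C^1$, and $\partial_x^2\hat V$ is locally bounded and continuous off the trigger of agent $i$. Since $\sigma>0$, the occupation time formula shows that the state spends zero time on that curve. It\^o's formula therefore applies, by mollification. By (F1), (F3), \eqref{jump} and Step 2, along a localizing sequence of bounded stopping times $T\uparrow\infty$,
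\[
\hat V(x,p)\ge\mathbb E_{x,p}\bigg[\int_0^Te^{-rt}f_i(X_t,P_t)dt-\eps^3\sum_{\tau_n\le T}e^{-r\tau_n}(1+\bk_i\xi_n)+e^{-rT}\hat V(X_T,P_T)\bigg].
\]
The expectation of the last term has nonnegative lower limit. The other two terms converge by monotone convergence, since $f_2\le0$, while $f_1$ is nonnegative and bounded on $(0,\sup b_4]$. Letting $\eps'\downarrow0$, we find that the payoff of the policy is at most $V_i(x,p)$.

If both agents use their threshold policies, the state stays in a compact part of $\mathcal B$ after time zero. The same computation with $\eps'=0$ then holds with equality, and the last term tends to zero. So the payoffs are $V_1$ and $V_2$, and the pair is an equilibrium from every initial state.

\emph{Step 4: the estimates.} The first formula in (i) follows from \eqref{ansatz}. Lemma \ref{lem:transport}(a) and (c) give $\eps\|\eta'\|_\infty=O(\eps^{1/4})$ and $\eps^2\|\phi_p\|_\infty=O(\eps^{1/2})$. The second formula then follows from \eqref{chip}.

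In equilibrium $X_t=x_*(P_t)+O(\eps)$, so that $\dot P_t=h_*(P_t)+O(\eps)$. Since $h_*'\le-\delta$ and $x_*$ is Lipschitz, (ii) follows.

The first assertion in (iii) is clear from \eqref{ansatz}. Adding the equations \eqref{S1} and dividing by $\nu$ gives $ru_+-h_*u_+'=-\ell\omega\theta+O(\eps)$. Integration along $\bar P^p$ proves the second.
\end{proof}

\begin{corollary}\label{cor:unbounded}
Suppose only that Assumption \ref{ass:main} holds, and fix $\bar p>p^\circ$. For all small $\eps$, depending on $\bar p$, there is a pair of threshold policies that is an equilibrium from every $(x,p)$ with $p\le\bar p$. Properties (i)--(iii) hold for $p\le\bar p$.
\end{corollary}

\begin{proof}
Multiply $D''$ by a continuous cutoff with values in $[0,1]$, compactly supported and equal to one on $[0,\bar p]$. Integrating twice gives a function $\hat D\le D$ that agrees with $D$ on $[0,\bar p]$ and satisfies both assumptions. Take the equilibrium of Theorem \ref{thm:main} for $\hat D$. For small $\eps$ we have $h(b_4(\bar p),\bar p)=h_*(\bar p)+O(\eps)<0$, so an equilibrium path that starts with $p\le\bar p$ keeps $P\le\bar p$. Replacing $\hat D$ by $D$ thus leaves the equilibrium payoffs unchanged, and it does not raise the payoff of any deviation. For the same reason, $x_*$ remains optimal for the planner from every $p\le\bar p$.
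\end{proof}

\section{Examples and Comparative Statics}\label{sec:example}

By \eqref{scc}, the limiting output rule satisfies
\[
\pi'(x_*(p))=\frac{K_1}{K_2}\bigg(C'(x_*(p))+\beta\int_0^\infty e^{-(r+\delta)t}D'(\bar P^p_t)dt\bigg).
\]
The bracket is the marginal social cost of output. In the limit, output is thus what the firm would choose under a Pigouvian tax multiplied by $K_1/K_2$. The drift, the volatility and the proportional costs do not enter this rule. By \eqref{steady}, the limiting long-run stock $p^\circ$ is strictly decreasing in $K_1/K_2$. It exceeds the utilitarian level exactly when the government's fixed cost is larger than the firm's.

We now take $\mu(x)=\mu x$ with $\mu<r$, $\sigma(x)=\sigma x$ with $\sigma>0$, and $\pi(x)=x^a$ with $0<a<1$.

Consider first a pure stock pollutant, so that $C\equiv0$. Theorem \ref{thm:main} applies, for instance, to $D(p)=\sqrt{1+p^2}$. Corollary \ref{cor:unbounded} applies to $D(p)=p^2$, in which case
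\[
p^\circ=\frac\beta\delta\Big(\frac{a\delta(r+\delta)K_2}{2\beta^2K_1}\Big)^{1/(2-a)}.
\]
In both examples $x_*'<0$. By Theorem \ref{thm:main}(i), all four curves are strictly decreasing on any given bounded range of stocks once $\eps$ is small. The firm thus invests at lower levels of output when the stock is high, although the stock does not appear in its profits.

Consider next the power specification of Ferrari and Koch (2019), with $D\equiv0$ and $C(x)=x^b$ for some $b>1$. By Proposition \ref{prop:exist}, our four thresholds are then constants.

\begin{corollary}
In this specification, fix two values $K_1<\tilde K_1$ of the firm's fixed cost, and keep the other parameters fixed. For all small $\eps$, compare the two equilibria constructed in Theorem \ref{thm:main}. All four thresholds are lower under $\tilde K_1$. The impulse sizes of both agents are smaller under $\tilde K_1$ if $b<3$, and larger if $b>3$.
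\end{corollary}

\begin{proof}
Here $x_*\equiv x^\circ=(aK_2/(bK_1))^{1/(b-a)}$, which is strictly decreasing in $K_1$, and $\theta\equiv b(x^\circ)^{b-1}/K_2$. By Theorem \ref{thm:main}(i), each threshold is $x^\circ+O(\eps)$, and each impulse size is
\[
\eps\Big(\frac{6\sigma^2K_2}{b}\Big)^{1/3}(x^\circ)^{(3-b)/3}+O(\eps^2).\qedhere
\]
\end{proof}

A higher $K_1$ moves the conflict to a lower level of output. There the variance is smaller, which calls for smaller impulses. The marginal damage is also smaller, which calls for larger ones. The first effect dominates exactly when $b<3$. Ferrari and Koch computed the case $b=2$. We do not claim that their parameter values lie in the range of our theorem, but they found the same direction of change and the same order of the four thresholds.

\section{Conclusions}\label{sec:conclusions}

For small intervention costs, a common discount rate, and data satisfying Assumptions \ref{ass:main} and \ref{ass:growth}, the impulse game in output and pollution stock has a pure Markov-perfect equilibrium given by four curves. This equilibrium follows the path of a planner whose weights are the reciprocals of the fixed costs. Its weighted welfare loss is of the order of the cube root of those costs.

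The bound $\eps_0$ is not explicit, and we have not shown that the equilibrium is unique. We also leave open the cases of large costs, of data that are smooth but not analytic, and of different discount rates. The last of these needs a new limiting problem, since the sum of the two equations in \eqref{limit} is then no longer the dynamic programming equation of a planner.

\end{document}
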